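# Approximating Large Graphs to Relative Error using Sparsely Intersecting Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weak Regularity Lemma summarizes a graph by a few intersecting communities. Its error is additive, so small cuts are lost, and a node may belong to most of the communities, so the summary can be larger than the graph. We remove both drawbacks. For every undirected graph with $N$ nodes, weights in $[0,1]$ and minimum degree $d>0$, we construct $O(N/(d\epsilon^2))$ sets of nodes, *with each node in only $O(1/\epsilon^2)$ of them*, such that projecting the graph onto their span preserves the Laplacian quadratic form, and hence every cut, within a factor $1\pm\epsilon$. This gives a relative-error regularity partition with $(2N/d)^{O(1/\epsilon^2)}$ parts. The results hold for arbitrary nonnegative weights with $N/d$ replaced by a parameter $\kappa$, in terms of which the bounds are optimal in the worst case. We also obtain relative error with a signed sum of $O(\kappa/\epsilon^2)$ soft cliques of total size $2^{O(1/\epsilon)}N$. Its terms cancel by a factor of at most $2^{O(1/\epsilon)}$, and we prove that on large hypercubes exponential cancellation is unavoidable.

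## 1 Introduction

Finkelshtein, Ceylan, Bronstein and Levie [1] proposed to learn on a large graph by first replacing it with an *intersecting community graph* (ICG), a signed sum of $K$ soft cliques. For $N$ nodes and average degree $d$, their version of the Weak Regularity Lemma [2] needs $K=O(N/(d\epsilon^2))$ communities, and its error on a cut is an $\epsilon$ fraction of all the edges.

This guarantee leaves two gaps. First, the affiliation matrix has $NK$ entries, so the method is guaranteed to be cheaper than message passing only in the *semi-dense regime* $d^2>N$. A lower bound of Alon [3] shows that one cannot fix this by using fewer communities. Second, an additive error can erase a bottleneck completely. Communities are meant to carry information over long distances in one layer, and long-range propagation is governed by bottlenecks.

We show that both gaps can be closed at once. Although many communities are needed, each node needs only a bounded number of them, and they can be chosen to capture every cut at its own scale.

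**Context.** We consider a fixed undirected graph with nonnegative weights. The communities are computed once and serve all signals. We assume no expansion, no pseudorandomness and no smoothness of the signals. The graph enters the bounds through one parameter $\kappa$, which is at most $N$ divided by the minimum degree when the weights lie in $[0,1]$.

**Challenges and techniques.**

*How can so few communities serve every node?* Neighborhoods of sampled nodes are natural communities. However, covering a $d$-regular graph can require order $(N/d)\log d$ neighborhoods, and relative error does not allow us to neglect even one node. We sample adaptively under a determinant potential, which forces the badly covered nodes to have almost no effect on the random walk operator. We can then route these nodes into other communities with bounded congestion.

*How can interactions between communities be reduced to a short sum of cliques?* Diagonalizing the interactions would destroy sparsity. We instead expand the graph in a Chebyshev polynomial of the walk from nodes to communities and back, and sparsify the positive and negative terms separately.

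**Contributions.**

- We prove a relative-error regularity lemma with $O(\kappa/\epsilon^2)$ hard communities and overlap $O(1/\epsilon^2)$ (Theorem 3.2). It yields a partition whose size is polynomial in $\kappa$ for fixed $\epsilon$ (Corollary 3.3).
- We construct a relative-error ICG with $O(\kappa/\epsilon^2)$ soft communities and size linear in $N$ for fixed $\epsilon$ (Theorem 3.4).
- We give matching worst-case lower bounds on the number of communities, the overlap, the number of parts and the cancellation (Theorems 3.5 and 3.6).
- We show that one linear community layer approximates PageRank-type diffusion with an error independent of its range (Proposition 5.1).

## 2 A primer on graph energy and relative error

**Graphs and signals.** Let $A=(a_{uv})$ be a symmetric nonnegative $N\times N$ matrix with degrees $d_v=\sum_u a_{uv}>0$. Loops are allowed. Write $\mathbf d=(d_v)$, $D=\operatorname{diag}(\mathbf d)$, $E=\sum_v d_v$, $M=D^{-1}A$ and $\Delta=I-M$. Signals carry the inner product $\langle x,y\rangle=\sum_v d_vx_vy_v$. Norms without subscripts, adjoints, projections and the order $\preceq$ refer to this inner product. The operator $M$ is self-adjoint with spectrum in $[-1,1]$. All implied constants are absolute.

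**Energy.** For a symmetric matrix $C$, put
$$\mathcal E_C(x)=\tfrac12\sum_{u,v}c_{uv}(x_u-x_v)^2=x^\top(\operatorname{diag}(C\mathbf 1)-C)x .$$
We abbreviate $\mathcal E(x)=\mathcal E_A(x)=\langle x,\Delta x\rangle$. The weight of the cut defined by a set $S$ is $\mathcal E(\mathbf 1_S)$. The spectral theorem gives
$$\mathcal E(Mx)\le\mathcal E(x),\qquad \|x-Mx\|^2\le2\mathcal E(x),\qquad \mathcal E(x)\le2\|x\|^2. \tag{1}$$
We say that $C$ has *relative error* $\epsilon$ if $|\mathcal E_C(x)-\mathcal E(x)|\le\epsilon\,\mathcal E(x)$ for all $x$. Its *cut error* is $E^{-1}\max_{S,T}|\mathbf 1_S^\top(A-C)\mathbf 1_T|$.

**The sparsity parameter.** Define
$$\tau_v=\max_u M_{uv},\qquad \kappa=\sum_v\tau_v .$$
Then $\kappa\ge1$ and
$$\operatorname{Tr}M^2=\sum_{u,v}M_{uv}M_{vu}\le\kappa. \tag{2}$$
A simple $d$-regular graph has $\kappa=N/d$. If all weights lie in $[0,1]$, then $\kappa\le N/d+|\{u:d_u<d\}|$ for every $d>0$, so a few nodes of low degree do little harm.

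## 3 Approximation of graphs by sparsely intersecting communities

### 3.1 Community spaces

A family of $K$ *hard communities* is a family of $K$ sets of nodes, with affiliation matrix $Q\in\{0,1\}^{N\times K}$. Its *overlap* is the largest number of sets containing one node. Its *span* is the column space of $Q$.

**Definition 3.1.** Let $\mathcal W$ be a space of signals, with orthogonal projection $P$. The *compression* of $A$ to $\mathcal W$ is the symmetric matrix $A_{\mathcal W}=DPMP$. We call $\mathcal W$ *$\epsilon$-regular* if
$$|x^\top(A-A_{\mathcal W})x|\le\epsilon\,\mathcal E(x)\qquad\text{for all }x.$$

By polarization, an $\epsilon$-regular space satisfies
$$|x^\top(A-A_{\mathcal W})y|\le\epsilon\sqrt{\mathcal E(x)\,\mathcal E(y)}\qquad\text{for all }x,y. \tag{3}$$
Taking $y=\mathbf 1$ shows that $A_{\mathcal W}$ has exactly the degrees of $A$. Hence it has relative error $\epsilon$. By (3), its cut error is also at most $\epsilon$.

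### 3.2 The relative-error regularity lemma

**Theorem 3.2.** *For every graph $A$ as in Section 2 and every $0<\epsilon<1$, there is a family of $O(\kappa/\epsilon^2)$ hard communities, with overlap $O(1/\epsilon^2)$, whose span is $\epsilon$-regular. Every space containing this span is also $\epsilon$-regular.*

The overlap bound does not depend on the graph. Grouping the nodes that belong to the same communities gives a statement about partitions.

**Corollary 3.3.** *For $0<\epsilon<1$, there is a partition into at most $(2\kappa)^{O(1/\epsilon^2)}$ parts whose step functions form an $\epsilon$-regular space. If the weights lie in $[0,1]$ and the minimum degree is $d$, there is also a partition into at most $(2N/d)^{O(1/\epsilon^2)}$ parts such that replacing each block of $A$ by its average gives relative error $\epsilon$ and cut error at most $\epsilon$.*

Applied to $(A+\mathbf 1\mathbf 1^\top)/2$, the second statement recovers the Frieze–Kannan partition with $2^{O(1/\epsilon^2)}$ parts. Both results are proved in Appendix B.

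In Theorem 3.2 any two communities may interact. An ICG in the sense of [1] is more restrictive. It has the form $C=Q\operatorname{diag}(r)Q^\top$, with soft affiliations $Q\in[0,1]^{N\times K}$ and magnitudes $r\in\mathbb R^K$. We call the number of nonzero entries of $Q$ its *size*.

**Theorem 3.4.** *For every graph $A$ as in Section 2 and every $0<\epsilon<1$, there is an ICG $C=Q\operatorname{diag}(r)Q^\top$ with $O(\kappa/\epsilon^2)$ communities, size at most $2^{O(1/\epsilon)}N$ and relative error $\epsilon$. Moreover, entrywise,*
$$|C\mathbf 1-\mathbf d|\le\epsilon\,\mathbf d,\qquad Q\operatorname{diag}(|r|)Q^\top\mathbf 1\le2^{O(1/\epsilon)}\,\mathbf d. \tag{4}$$

The proof is in Appendix C. By (1) and the first bound in (4), this ICG satisfies
$$|x^\top(A-C)x|\le3\epsilon\|x\|^2\qquad\text{for all }x, \tag{5}$$
so its cut error is at most $3\epsilon$.

### 3.3 Tightness

**Communities, overlap and parts.** A single family of graphs shows that the three counts are optimal.

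**Theorem 3.5.** *Let $0<\epsilon\le1/12$, $s=\lfloor1/(64\epsilon^2)\rfloor$ and $n\ge2s$. The incidence graph between $[n]$ and its $s$-element subsets has $\kappa=2n/s$, and the following hold for it.*

1. *Every $\epsilon$-regular space has dimension at least $\kappa s/2$. Every symmetric $C$ satisfying (5) has rank at least $\kappa s/2$.*
2. *If the step functions of a partition contain an $\epsilon$-regular space, the partition has at least $\frac12(\kappa/(4e))^{s/2}$ parts.*

A family of $K$ hard communities with overlap $\ell$ divides the nodes into at most $(K+1)^\ell$ types. Fix $\epsilon$ and let $n\to\infty$. Part 2 then forces $\ell=\Omega(1/\epsilon^2)$, even if $\kappa^2$ communities are allowed.

**Cancellation.** The second bound in (4) says that the terms of the ICG together weigh at most $2^{O(1/\epsilon)}$ times as much as the graph. The exponential is necessary, even for cut error.

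**Theorem 3.6.** *Let $A$ be the hypercube of dimension $m$, let $0<\epsilon\le1/32$, and put $n=\lfloor1/(32\epsilon)\rfloor$. Suppose that an ICG $C=\sum_{k=1}^Kr_kq_kq_k^\top$ has cut error at most $\epsilon$, and that for some $\Gamma\ge1$,*
$$\sum_k|r_k|\,\|q_k\|_1^2\le\Gamma E,\qquad K\le\frac{N}{384\,\Gamma^2}.$$
*Then $\Gamma\ge2^n/(8n)$.*

Here $\kappa=N/m$. Thus, for fixed small $\epsilon$ and large $m$, an ICG with $O(\kappa/\epsilon^2)$ communities needs $\Gamma=2^{\Omega(1/\epsilon)}$. An ICG with nonnegative magnitudes satisfies the first inequality with $\Gamma=2$, so it needs $\Omega(N)$ communities once $\epsilon$ is below an absolute constant. Both lower bounds are proved in Appendix D.

## 4 Fitting communities to graphs

Both upper bounds start from one intermediate object. Let $J$ be a row-stochastic $N\times h$ matrix without zero columns. Its columns are soft communities with masses $m_k=\sum_vd_vJ_{vk}$. Give $\mathbb R^h$ the inner product with weights $m_k$. Then
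$$(J^*x)_k=m_k^{-1}\sum_vd_vJ_{vk}x_v$$
is the average of $x$ over community $k$. The operator $\Pi=JJ^*$ moves from a node to a community and back. It is stochastic, preserves the measure $\mathbf d$, and satisfies $0\preceq\Pi\preceq I$. Expanding the square gives
$$\langle x,(I-\Pi)x\rangle=\min_{b\in\mathbb R^h}\sum_{v,k}d_vJ_{vk}(x_v-b_k)^2, \tag{6}$$
with the minimum at $b=J^*x$.

**Proposition 4.1.** *For every $0<\delta\le1/4$ there is such a matrix $J$ with $h\le2N$, $h=O(\kappa/\delta^2)$ and $\sum_k\max_vJ_{vk}=O(\kappa)$, for which*
$$I-\Pi\preceq232\,\Delta,\qquad M^2\preceq8(\Pi+\delta^2I). \tag{7}$$

The first inequality says that the communities respect every bottleneck of the graph. The second says that a signal with small community averages is nearly erased by message passing. The proof is in Appendix A.

All our upper bounds are constructive. The constructions take an expected number of real arithmetic operations polynomial in $N$ and $1/\epsilon$, and involve no nonconvex optimization.

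## 5 Learning with sparse communities

**Long-range propagation in one layer.** A layer of the networks in [1] adds a node-wise term to a term computed in community space. With degree-weighted analysis $x\mapsto Q^\top Dx$, a linear layer of this form can reproduce the resolvent $(I+t\Delta)^{-1}$. This operator underlies personalized PageRank and label propagation, and averages over walks of mean length $t$.

**Proposition 5.1.** *Suppose that the span of $Q\in\mathbb R^{N\times K}$ is $\epsilon$-regular, with $\epsilon\le1/2$. For every $t\ge0$ there is $\Theta_t\in\mathbb R^{K\times K}$ such that*
$$\Big\|(I+t\Delta)^{-1}-\Big(\tfrac1{1+t}I+Q\Theta_tQ^\top D\Big)\Big\|\le2\epsilon .$$

*Proof.* Put $\Delta'=I-PMP$. Then $I+t\Delta'$ lies between $(1-\epsilon)(I+t\Delta)$ and $(1+\epsilon)(I+t\Delta)$. Inversion reverses the order, so the inverses of $I+t\Delta'$ and $I+t\Delta$ differ in norm by at most $\epsilon/(1-\epsilon)$. The operator $X=(I+t\Delta')^{-1}-(1+t)^{-1}I$ satisfies $X=PXP$, and $P=Q(Q^\top DQ)^\dagger Q^\top D$. Hence $X$ has the required form. ∎

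With the communities of Theorem 3.2 and $\Theta_t$ precomputed, this layer costs $O(N/\epsilon^2+K^2)$ operations per channel, for every $t$.

**Beyond the semi-dense regime.** Multiplication by the ICG of Theorem 3.4 costs $2^{O(1/\epsilon)}N$ operations at every density. If cut error suffices, the average degree can replace $\kappa$. Indeed, for weights in $[0,1]$, the graph $A+(E/N^2)\mathbf 1\mathbf 1^\top$ has $\kappa\le2N^2/E$. Apply Theorem 3.4 to it and subtract the added clique. The result has $O(N^2/(E\epsilon^2))$ communities, as in [1], cut error at most $6\epsilon$, and size $2^{O(1/\epsilon)}N$.

## 6 Related work

**Intersecting communities.** The ICG model and the semi-dense threshold come from [1]. Kouchly et al. [4] obtain a rank independent of the density by passing to a reweighted, densifying cut similarity. Vialle et al. [5] greedily write a graph as a sum of sparse signed bicliques and a residual in order to accelerate multiplication. Neither gives a low-rank approximation with relative error.

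**Regularity lemmas.** The bound $2^{O(1/\epsilon^2)}$ of Frieze and Kannan [2] is tight [6]. Their lemma extends to graphs of low threshold rank [7] and to cut pseudorandom graphs [8]. Entropy arguments handle arbitrary sparse graphs [9, 10]. For example, [10] approximates a graph by the entrywise exponential of a sum of $O(\epsilon^{-2}\log(2N^2/E))$ cut matrices, which gives a number of parts polynomial in the inverse density. These guarantees are additive. Corollary 3.3 attains such a bound with relative error, in terms of the minimum degree.

**Sparsification and coarsening.** Spectral sparsifiers [11] have relative error and $O(N/\epsilon^2)$ edges, but no bound on the rank. The span of the leading $O(\kappa/\epsilon^2)$ eigenvectors is $\epsilon$-regular by (2), but its basis is in general dense and signed. Our results have low rank and sparsity together. Coarsening with restricted spectral approximation [12] controls a prescribed subspace of signals, whereas Definition 3.1 concerns all signals.

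**Sources of the techniques.** Lemma A.1 follows the barrier method of [11] and the adaptive sampling and determinant potentials of online row sampling [13]. Lemma B.1 is an elementary relative of the theorem of Marcus, Spielman and Srivastava [14], made easy by allowing exceptions. Replacing an average by a few samples is Maurey's empirical method. The first inequality in (7) is analogous to the weak approximation property of algebraic multigrid, where the polynomial of Appendix C is also standard [15]. Random-walk polynomials with nonnegative coefficients were sparsified in [16].

## 7 Summary

Every undirected graph with nonnegative weights is captured to relative error by $O(\kappa/\epsilon^2)$ communities with overlap $O(1/\epsilon^2)$, and both bounds are optimal in the worst case. The same accuracy is attainable by a signed sum of that many soft cliques, with size linear in $N$ for fixed $\epsilon$. In the worst case its cancellation is $2^{\Theta(1/\epsilon)}$.

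The constants are large, and we have not tested the constructions empirically. The preprocessing is polynomial, and we do not claim that it is linear in the number of edges. Theorem 3.6 concerns cancellation rather than size. It remains open whether an ICG with unrestricted magnitudes can have $O(\kappa/\epsilon^2)$ communities, relative error $\epsilon$ and size $\operatorname{poly}(1/\epsilon)N$.

## Appendix A. Constructing soft communities

We first prove a general sampling lemma, then use it to select nodes, and finally turn their neighborhoods into the matrix $J$. We identify quadratic forms with their matrices in any basis. For two forms $S\succ0$ and $U$, the quantity $\operatorname{Tr}(S^{-1}U)$ does not depend on the basis.

### A.1 Adaptive sampling

**Lemma A.1.** *Fix a form $S_0\succ0$ and numbers $p_1^0,\dots,p_N^0>0$. At step $i$, let $U_i,V_i\succeq0$ be forms determined by the earlier steps, and put*
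$$g_i=\operatorname{Tr}\big(S_{i-1}^{-1}(U_i+V_i)\big),\qquad p_i=\min\{1,\,p_i^0+16g_i\}.$$
*Let $\xi_i$ equal $1/p_i$ with probability $p_i$, and $0$ otherwise. Set*
$$S_i=S_{i-1}+(\tfrac32-\xi_i)U_i+(\xi_i-\tfrac12)V_i .$$
*Then every $S_i$ is positive definite, and*
$$\mathbb E\,|\operatorname{supp}\xi|\le\sum_ip_i^0+64\,\mathbb E\operatorname{Tr}\big(S_0^{-1}(S_N-S_0)\big).$$

*Proof.* Condition on the earlier steps, and put $X=S_{i-1}^{-1/2}(S_i-S_{i-1})S_{i-1}^{-1/2}$.

If $p_i=1$, then $X\succeq0$ has trace $g_i/2$. Hence $\log\det(I+X)\ge\log(1+g_i/2)\ge\frac14\min\{1,g_i\}$.

If $p_i<1$, then $g_i\le g_i/p_i\le1/16$. The Frobenius norm of a positive semidefinite matrix is at most its trace. Thus $\|X\|_F\le3g_i/2$ when $\xi_i=0$, and $\|X\|_F\le g_i/p_i$ otherwise. Both bounds are below $1/2$, so $S_i\succ0$ and $\log\det(I+X)\ge\operatorname{Tr}X-\|X\|_F^2$. Therefore
$$\mathbb E\log\det(I+X)\ge\frac{g_i}2-\frac{g_i^2}{p_i}-\frac{9g_i^2}4\ge\frac{g_i}4 .$$

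In both cases $p_i\le p_i^0+16\min\{1,g_i\}\le p_i^0+64\,\mathbb E\log\det(I+X)$. Sum over $i$, and use $\log\det(S_0^{-1}S_N)\le\operatorname{Tr}(S_0^{-1}(S_N-S_0))$. ∎

### A.2 Selecting nodes

**Lemma A.2.** *For $0<\delta\le1/4$ there is $\xi\in[0,\infty)^N$ with $|\operatorname{supp}\xi|=O(\kappa/\delta^2)$ and $\sum_v\xi_v\tau_v=O(\kappa)$ such that the following holds. Let $Z=\{u:(M\xi)_u\notin[\frac14,2]\}$. For every $x$, with $y=Mx$,*
$$\sum_v\xi_vd_vy_v^2\ge\tfrac12\|y\|^2-\delta^2\|x\|^2, \tag{8}$$
$$\sum_{u,v}\xi_va_{uv}(y_u-y_v)^2\le4\mathcal E(x), \tag{9}$$
$$\|\mathbf 1_Z\,y\|\le\delta\|x\|. \tag{10}$$

*Proof.* Put $L=112/\delta^2$ and $p_v^0=L\tau_v$. Define the forms $G_v(x)=d_v(Mx)_v^2$, whose sum is $\|Mx\|^2$. We apply Lemma A.1 to a direct sum of three blocks. For each block we bound its *cost* $\mathbb E\operatorname{Tr}(S_0^{-1}(S_N-S_0))$, using (2).

*First block.* Take $S_0(x)=\delta^2\|x\|^2$, $U_v=0$ and $V_v=G_v$. Positivity of $S_N$ gives (8). The cost is at most $\kappa/(2\delta^2)$.

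*Second block.* Work modulo the kernel of $\mathcal E$. Take $S_0=\mathcal E$, $V_v=0$ and $U_v(x)=\sum_ua_{uv}(y_u-y_v)^2$. Then $\sum_vU_v(x)=2\mathcal E(Mx)\le2\mathcal E(x)$, so positivity gives (9). The mean of $S_N-S_0$ is the form $\mathcal E(Mx)$, so the cost is at most $\operatorname{Tr}M^2\le\kappa$.

*Third block.* Put $t_{uv}=M_{uv}$ if $L\tau_v<1$, and $t_{uv}=0$ otherwise. In the latter case $\xi_v=1$. In all cases $t_{uv}\le1/L$ and $t_{uv}\xi_v\le1/L$. Define
$$\alpha_u(i)=\Big(\sum_{v\le i}t_{uv}(\xi_v-\tfrac32)\Big)_+,\qquad \beta_u(i)=\Big(\sum_{v\le i}t_{uv}(\tfrac12-\xi_v)\Big)_+,$$
and $\omega_u=\alpha_u(N)^2+\beta_u(N)^2$. We have $\frac12-\beta_u(N)\le(M\xi)_u\le\frac32+\alpha_u(N)$, so $\omega_u\ge1/16$ for $u\in Z$.

Take $S_0(x)=\|x\|^2/L$ and
$$U_v=\sum_u2t_{uv}\big(\alpha_u(v-1)+L^{-1}\big)G_u,\qquad V_v=\sum_u2t_{uv}\,\beta_u(v-1)\,G_u .$$
We use the inequality $(z+s)_+^2\le z_+^2+2z_+s+s^2$ at every step. With $t=t_{uv}$ and $\xi=\xi_v$, the two quadratic terms satisfy
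$$t^2\big((\xi-\tfrac32)^2+(\xi-\tfrac12)^2\big)\le\frac tL\big(2\xi+\tfrac52\big)\le\frac{2t}L\big(\xi-\tfrac32\big)+\frac{6t}L .$$
Summing over $v$, and using $\sum_vt_{uv}\le1$, gives
$$\omega_u\le\frac6L-\sum_v2t_{uv}\Big[(\tfrac32-\xi_v)\big(\alpha_u(v-1)+L^{-1}\big)+(\xi_v-\tfrac12)\beta_u(v-1)\Big].$$
Multiply by $G_u(x)$ and sum over $u$ to obtain
$$0\le\sum_u\omega_uG_u(x)\le\frac6L\|Mx\|^2-(S_N-S_0)(x).$$
This shows that the cost is at most $6\kappa$. Since $S_N\succ0$, it also gives $\frac1{16}\|\mathbf 1_Zy\|^2\le\frac7L\|x\|^2$, which is (10).

Thus (8)–(10) hold for every outcome, and $\mathbb E|\operatorname{supp}\xi|=O(\kappa/\delta^2)$. Repeat until the support is at most twice this bound. Finally, $\xi_v\tau_v\le\max\{\tau_v,1/L\}$, so $\sum_v\xi_v\tau_v\le\kappa+|\operatorname{supp}\xi|/L=O(\kappa)$. ∎

### A.3 Routing the badly covered nodes

**Lemma A.3.** *There are a set $H$ of $O(\kappa)$ nodes and a row-stochastic matrix $\phi\in\mathbb R^{N\times H}$ such that, for every $x$ and $y=Mx$,*
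$$\sum_u\sum_{v\in H}d_u\phi_{uv}(y_u-y_v)^2\le112\,\mathcal E(x).$$

*Proof.* Apply Lemma A.2 with $\delta=1/4$, and let $H=\operatorname{supp}\xi$. For every nonempty $X\subseteq Z$, (10) gives
$$\mathbf 1_X^\top A\mathbf 1_X=\langle\mathbf 1_X,\mathbf 1_Z\,M\mathbf 1_X\rangle\le\tfrac14\sum_{u\in X}d_u .$$
Hence some $u\in X$ sends weight at most $d_u/4$ into $X$. Starting with $X=Z$, remove such nodes one at a time. Let $X_u$ be the set remaining just before $u$ is removed.

Define a walk that stops outside $Z$. From $u\in Z$ it moves to $w\notin X_u$ with probability proportional to $a_{uw}$. This probability is at most $\frac43a_{uw}/d_u$. The walk moves backwards in the removal order, so it terminates and can use each edge in only one direction.

Start with mass $d_u$ at every node $u$. After $t$ steps, the mass at any $w\in Z$ is at most $3^{-t}d_w$. This follows by induction, because mass enters $w$ only from $X_w$, and $\frac43\sum_{u\in X_w}a_{uw}\le d_w/3$. Consequently, the mass crossing an edge $uw$ at step $t=0,1,\dots$ is at most $\frac433^{-t}a_{uw}$. The final mass at any $w\notin Z$ is therefore at most $3d_w$.

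If $s_0,s_1,\dots$ are the increments of $y$ along a path, then $(\sum_ts_t)^2\le2\sum_t2^ts_t^2$. So the mass-weighted sum of the squared differences of $y$ between start and end is at most
$$2\sum_{t\ge0}2^t\cdot\tfrac43\,3^{-t}\,\mathcal E(y)=8\mathcal E(y)\le8\mathcal E(x).$$

From the endpoint $w\notin Z$, take one more step to $v\in H$, with probability $\xi_vM_{wv}/(M\xi)_w\le4\xi_va_{wv}/d_w$. By (9), the mass-weighted squared difference for this step is at most $3\cdot4\cdot4\,\mathcal E(x)$. Let $\phi_{uv}$ be the probability of ending at $v$ when starting at $u$. The required sum is at most $2(8+48)\mathcal E(x)$. ∎

### A.4 Proof of Proposition 4.1

Take $\xi$ and $Z$ from Lemma A.2 with the given $\delta$, and $H$ and $\phi$ from Lemma A.3. The matrix $J$ has two separate groups of columns.

The first group is indexed by $v\in\operatorname{supp}\xi$. Its entries are $\frac12\xi_vM_{uv}$ in rows $u\notin Z$, and zero in the other rows. These entries sum to at most $1$ in each row. The second group is indexed by $H$, and the remaining mass of row $u$ is distributed over it according to $\phi_{u,\cdot}$. Delete any zero columns. The bounds on $h$ follow, and
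$$\sum_k\max_uJ_{uk}\le\tfrac12\sum_v\xi_v\tau_v+|H|=O(\kappa).$$

Let $y=Mx$, and put $b_k=y_v$ when column $k$ is indexed by node $v$. By (9) and Lemma A.3,
$$\sum_{u,k}d_uJ_{uk}(y_u-b_k)^2\le114\,\mathcal E(x).$$
Then (6) and (1) give $\langle x,(I-\Pi)x\rangle\le2\|x-y\|^2+228\,\mathcal E(x)\le232\,\mathcal E(x)$.

For the second inequality, put $x'=x-\mathbf 1_Zx$. Column $v$ of the first group has mass at most $\frac12\xi_vd_v$, and its weighted sum $\sum_ud_uJ_{uv}x_u$ equals $\frac12\xi_vd_v(Mx')_v$. Keeping only these columns and using (8),
$$\langle x,\Pi x\rangle=\|J^*x\|^2\ge\tfrac12\sum_v\xi_vd_v(Mx')_v^2\ge\tfrac14\|Mx'\|^2-\tfrac12\delta^2\|x\|^2 .$$
Taking adjoints in (10) gives $\|M(x-x')\|\le\delta\|x\|$. Hence
$$\|Mx\|^2\le2\|Mx'\|^2+2\delta^2\|x\|^2\le8\langle x,\Pi x\rangle+6\delta^2\|x\|^2.\qquad∎$$

## Appendix B. Proof of the relative-error regularity lemma

### B.1 Two lemmas

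**Lemma B.1.** *Let $\rho_1,\dots,\rho_N$ be finitely supported random vectors in a space of dimension $n$, and let $\Sigma=\sum_v\mathbb E\rho_v\rho_v^\top$. One can discard at most $3n$ indices, and choose a possible value of each remaining $\rho_v$, so that the chosen values satisfy $\sum_v\rho_v\rho_v^\top\preceq5\Sigma$.*

*Proof.* All possible values lie in the range of $\Sigma$, so we may assume that $\Sigma=I$. Start with $S=I$ and process the indices in order. Put $\Sigma_v=\mathbb E\rho_v\rho_v^\top$ and $g=\operatorname{Tr}(S^{-1}\Sigma_v)$. Note that $\det(S+4\Sigma_v)\ge(1+4g)\det S$.

If $g>1/4$, discard $v$ and replace $S$ by $S+4\Sigma_v$. The determinant at least doubles.

Otherwise, choose a value with $\rho_v^\top S^{-1}\rho_v\le2g$. A random value has this property with probability at least $1/2$. Replace $S$ by $S+4\Sigma_v-\rho_v\rho_v^\top$. Since $\rho_v^\top(S+4\Sigma_v)^{-1}\rho_v\le2g<1$, the new matrix is positive definite. Its determinant is at least $(1+4g)(1-2g)\det S\ge\det S$.

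The final matrix is $5I-\sum_v\rho_v\rho_v^\top\succ0$. Its determinant is at most $5^n$, so at most $n\log_25\le3n$ indices were discarded. ∎

**Lemma B.2.** *Let $\eta\le1/2$. If $\operatorname{dist}(Mx,\mathcal W)\le\eta\sqrt{\mathcal E(x)}$ for all $x$, then $\mathcal W$ is $10\eta$-regular.*

*Proof.* Put $z=(I-P)x$. By (1),
$$\|z\|\le\|(I-P)Mx\|+\|x-Mx\|\le2\sqrt{\mathcal E(x)}.$$
We have $x^\top(A-A_{\mathcal W})x=2\langle z,Mx\rangle-\langle z,Mz\rangle$. Since $z\perp\mathcal W$, the first term is at most $4\eta\,\mathcal E(x)$ in absolute value. The second is at most $\eta\|z\|\sqrt{\mathcal E(z)}\le4\sqrt2\,\eta\,\mathcal E(x)$. ∎

### B.2 Proof of Theorem 3.2

Take $J$ from Proposition 4.1, with $\delta$ a sufficiently small constant multiple of $\epsilon$.

*Step 1: expressing $Mx$ through community values.* For a signal $x$, define
$$b=J^*x,\qquad g=(I-\Pi)x,\qquad w=(\Pi+\delta^2I)^{-1}Mg,\qquad b'=J^*w .$$
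All four depend linearly on $x$, and
$$Mx=MJb+Jb'+\delta^2w. \tag{11}$$
Let $\theta=\langle w,(\Pi+\delta^2I)w\rangle=\|b'\|^2+\delta^2\|w\|^2$. By (7), $\theta=\langle Mw,g\rangle\le\sqrt{8\theta}\,\|g\|$. Also $\|g\|^2\le\langle x,(I-\Pi)x\rangle\le232\,\mathcal E(x)$. Thus $\theta=O(\mathcal E(x))$, which gives
$$\|b'\|^2=O(\mathcal E(x)),\qquad\|\delta^2w\|^2=O(\delta^2\mathcal E(x)). \tag{12}$$
Moreover, by (6) and (7),
$$\sum_{v,k}d_v(MJ)_{vk}(b_k-x_v)^2\le2\sum_{u,v}a_{uv}(x_u-x_v)^2+2\sum_{u,k}d_uJ_{uk}(b_k-x_u)^2=O(\mathcal E(x)). \tag{13}$$

*Step 2: sampling memberships.* Let $\ell=\lceil\delta^{-2}\rceil$. Given a probability vector $p$ on $[h]$, divide $[0,1]$ into consecutive intervals of lengths $p_k$. Draw one independent uniform point from each interval $[(i-1)/\ell,i/\ell]$, and let $n_k$ count the points in the interval of $k$. Then $\sum_kn_k=\ell$, $\mathbb En_k=\ell p_k$ and $n_k\le\ell p_k+2$. For every vector $z$ and scalar $a$, independence gives
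$$\operatorname{Var}\Big(\frac1\ell\sum_kn_kz_k\Big)\le\frac1\ell\sum_kp_k(z_k-a)^2. \tag{14}$$

For each node $v$, draw counts $n_{vk}$ in this way from row $v$ of $MJ$, and independent counts $n'_{vk}$ from row $v$ of $J$. Define the random linear functional
$$\rho_v(x)=\sqrt{d_v}\,\Big(\frac1\ell\sum_k(n_{vk}b_k+n'_{vk}b'_k)-(MJb+Jb')_v\Big).$$
It has mean zero. Apply (14) with $a=x_v$ to the first counts and with $a=0$ to the second. By (12) and (13), $\sum_v\mathbb E\rho_v(x)^2=O(\delta^2\mathcal E(x))$.

All these functionals lie in the span of the $2h$ functionals $b_k,b'_k$. Lemma B.1 therefore gives a set $X$ of at most $6h$ nodes, and fixed counts for the other nodes, such that
$$\sum_{v\notin X}\rho_v(x)^2=O(\delta^2\mathcal E(x))\qquad\text{for all }x. \tag{15}$$

*Step 3: the communities.* Take the singletons of $X$ and all nonempty sets of the forms
$$\{v\notin X:n_{vk}\ge i\},\qquad\{v\notin X:n'_{vk}\ge i\},\qquad k\in[h],\ i\ge1.$$
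The overlap is at most $2\ell$. Since $\max_v(MJ)_{vk}\le\max_vJ_{vk}$, the number of sets is at most
$$6h+2\sum_k\big(\ell\max_vJ_{vk}+2\big)=O(\kappa/\delta^2).$$

Their span contains the signal equal to $\frac1\ell\sum_k(n_{vk}b_k+n'_{vk}b'_k)$ outside $X$ and to $MJb+Jb'$ on $X$. By (11), (12) and (15), this signal is within $O(\delta)\sqrt{\mathcal E(x)}$ of $Mx$. Lemma B.2 now applies to the span and to every space containing it. ∎

### B.3 Proof of Corollary 3.3

Theorem 3.2 gives at most $K$ communities with overlap at most $\ell$, where we may take $\ell=\Theta(1/\epsilon^2)$ and $\ell\le K=O(\kappa\ell)$. The number of membership patterns is at most
$$\sum_{i\le\ell}\binom Ki\le(eK/\ell)^\ell\le(2\kappa)^{O(1/\epsilon^2)}.$$
The step functions of the resulting partition contain the span, which proves the first statement.

For the second statement, start with accuracy $\epsilon/10$. Refine the partition so that degrees within a part differ by a factor of at most $1+\epsilon/10$. This multiplies the number of parts by $O(1+\epsilon^{-1}\log(N/d))$, and the space $\mathcal W$ of step functions remains $\epsilon/10$-regular. For $u\in V_i$ and $v\in V_j$,
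$$(A_{\mathcal W})_{uv}=\frac{d_ud_v\;\mathbf 1_{V_i}^\top A\mathbf 1_{V_j}}{\big(\sum_{w\in V_i}d_w\big)\big(\sum_{w\in V_j}d_w\big)}.$$
These entries are nonnegative, and within a factor $(1+\epsilon/10)^2$ of the plain block averages. So the two energies agree within that factor, and the two matrices differ by at most $\epsilon E/4$ in entrywise $\ell_1$ norm. Both error bounds follow. ∎

## Appendix C. Linear-size intersecting community graphs

We use the following theorem of Batson, Spielman and Srivastava [11].

**Theorem C.1.** *For $0<\eta<1$, every loopless graph on $n$ nodes with nonnegative weights has a nonnegatively reweighted subgraph with $O(n/\eta^2)$ edges and relative error $\eta$. It can be found in polynomial time.*

Testing on single nodes shows that all degrees are preserved within a factor $1\pm\eta$. We apply the theorem to bipartite graphs between the $N$ nodes and the $h\le2N$ communities.

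**Proof of Theorem 3.4.** Take $J$ from Proposition 4.1, with $\delta$ a sufficiently small constant multiple of $\epsilon$.

*Step 1: making $J$ sparse.* Sparsify the bipartite graph with weights $d_vJ_{vk}$ to accuracy $\delta^2/3$. Then rescale the edges at each node $v$ to restore its degree $d_v$. The bipartite energy changes by a factor of at most $1+\delta^2$. By (6), the new walk $\widetilde\Pi$ satisfies $I-\widetilde\Pi\preceq(1+\delta^2)(I-\Pi)$, and hence $\Pi\preceq\widetilde\Pi+\delta^2I$. After renaming, $J$ has $O(N/\delta^4)$ nonzero entries and, with $c=464$,
$$I-\Pi\preceq c\,\Delta,\qquad M^2\preceq c\,(\Pi+\delta^2I). \tag{16}$$

*Step 2: a polynomial correction.* Let $n$ be the least odd integer with $n\ge1/\delta$. Define the polynomial $\psi(\mu)=\sum_i\gamma_i\mu^i$ by
$$\psi(\sin^2\theta)=\cos^2\theta\cdot\frac{\sin n\theta}{n\sin\theta}.$$
It has degree $(n+1)/2$, with $\psi(0)=1$ and $\psi(1)=0$. The Chebyshev recurrence gives $\sum_i|\gamma_i|\le2\cdot3^n$. Since $|\sin n\theta|\le\min\{1,n|\sin\theta|\}$, we have for $\mu\in[0,1]$
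$$\psi(\mu)^2\le1-\mu,\qquad(\mu+\delta^2)\psi(\mu)^2\le2\delta^2(1-\mu).$$
Put $R=\psi(\Pi)$. By (16), $\|Rx\|^2\le c\,\mathcal E(x)$ and $\|MRx\|^2\le2c^2\delta^2\mathcal E(x)$. Therefore the form
$$F(x)=\mathcal E(x)+\langle Rx,MRx\rangle$$
satisfies $|F(x)-\mathcal E(x)|=O(\delta)\mathcal E(x)$. Since $\gamma_0=1$ and $\sum_i\gamma_i=0$,
$$F(x)=\sum_{(i,j)\ne(0,0)}(-\gamma_i\gamma_j)\,\langle x,(I-\Pi^iM\Pi^j)x\rangle, \tag{17}$$
and the coefficients $-\gamma_i\gamma_j$ sum to $1$. Their absolute values sum to some $\Lambda$ with $1\le\Lambda\le4\cdot9^n$.

*Step 3: passing to bipartite graphs.* Exchanging $i$ and $j$ does not change a term of (17), so assume $j\ge1$. Put $W=\Pi^iM\Pi^j$, $b=J^*x$ and
$$\nu=\tfrac12\big(D\,\Pi^iM\Pi^{j-1}J+DJ\big).$$
The matrix $\nu$ is nonnegative, with row sums $d_v$ and column sums $m_k$. Also $2x^\top\nu b=\langle x,Wx\rangle+\|b\|^2$. Hence
$$\langle x,(I-W)x\rangle=\sum_{v,k}\nu_{vk}(x_v-b_k)^2 .$$
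The operator $W$ is a product of at most $n+2$ stochastic matrices that preserve $\mathbf d$. Cauchy–Schwarz along the corresponding walk, together with (16), gives $\langle x,(I-W)x\rangle\le c(n+2)^2\mathcal E(x)$.

Collect the positive and the negative terms of (17). This gives $F=F^+-F^-$, where
$$F^\pm(x)=\sum_{v,k}\nu^\pm_{vk}(x_v-b_k)^2,\qquad F^++F^-\le\Lambda c(n+2)^2\,\mathcal E .$$
Here $\nu^\pm\ge0$ has row sums $\Lambda^\pm d_v$ and column sums $\Lambda^\pm m_k$, with $\Lambda^+-\Lambda^-=1$ and $\Lambda^++\Lambda^-=\Lambda$.

Apply Theorem C.1 to $\nu^+$ and $\nu^-$ with $\eta=\delta/(\Lambda c(n+2)^2)$. The resulting matrices $\tilde\nu^\pm$ have at most $2^{O(1/\delta)}N$ nonzero entries. (If the allowed number exceeds $Nh$, keep $\nu^\pm$ unchanged.) The corresponding form $\widetilde F$ satisfies $|\widetilde F-F|\le\delta\,\mathcal E$. The row sums of $\tilde\nu^+-\tilde\nu^-$ are within $\delta d_v$ of $d_v$.

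*Step 4: passing to cliques.* Write a nonzero column $k$ of $\tilde\nu^+$ or $\tilde\nu^-$ as $wq$, where $w>0$ and $q$ is a probability vector. Let $p$ be the probability vector with $p_v=d_vJ_{vk}/m_k$, so that $b_k=p^\top x$. With $s=(p+q)/2$, put
$$B=w\,(pq^\top+qp^\top-pp^\top)=w\,(4ss^\top-qq^\top-2pp^\top).$$
Then $B\mathbf 1=wq$ and $\mathcal E_B(x)=w\sum_vq_v(x_v-b_k)^2$.

Let $C$ be the sum of these matrices over the columns of $\tilde\nu^+$, minus their sum over the columns of $\tilde\nu^-$. It is an ICG with at most $6h$ communities and size at most $2^{O(1/\delta)}N$. We have $\mathcal E_C=\widetilde F$ and $C\mathbf 1=(\tilde\nu^+-\tilde\nu^-)\mathbf 1$. This gives the relative error and the first bound in (4).

Finally, the three cliques of $B$ have unsigned degree vector $w(4s+q+2p)=w(3q+4p)$. We have $w\le2\Lambda^\pm m_k$, and the vectors $m_kp$ sum over $k$ to $\mathbf d$. So the total unsigned degree vector is at most $14\Lambda\,\mathbf d$. ∎

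## Appendix D. Lower bounds

### D.1 Proof of Theorem 3.5

Let $m=\binom ns$. Subsets have degree $s$, and elements have degree $sm/n$. Hence $\kappa=n/s+m\cdot n/(sm)=2n/s$.

*Part 1.* A uniformly random $s$-set $S$ contains a given element with probability $p_1=s/n$, and a given pair with probability $p_2\le p_1/2$. For $x$ supported on the elements,
$$\|Mx\|^2=\frac ms\,\mathbb E\Big(\sum_{i\in S}x_i\Big)^2\ge\frac ms(p_1-p_2)\sum_ix_i^2\ge\frac{\|x\|^2}{2s}\ge32\epsilon^2\|x\|^2 .$$
Inequality (5) says that $\|M-D^{-1}C\|\le3\epsilon$. Thus $C$ is injective on this $n$-dimensional space, and $\operatorname{rank}C\ge n=\kappa s/2$. By (1), the compression to an $\epsilon$-regular space satisfies (5), and its rank is at most the dimension of the space.

*Part 2.* For an $\epsilon$-regular space, $(I-P)M=(I-P)(M-PMP)$ has norm at most $2\epsilon$. For each element $i$, the step function $PM\mathbf 1_i$ is therefore within squared distance $4\epsilon^2sm/n$ of $M\mathbf 1_i$.

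Define $f_S\in\mathbb R^n$ by $f_S(i)=s\,(PM\mathbf 1_i)_S$. This vector depends only on the part containing $S$. Since $(M\mathbf 1_i)_S=\mathbf 1_S(i)/s$, summing over $i$ gives
$$\frac1m\sum_S\|\mathbf 1_S-f_S\|_2^2\le4\epsilon^2s^2\le\frac s{16}.$$
At least $m/2$ sets have squared error at most $s/8$. Each such $S$ is within Hamming distance $s/2$ of the rounding of $f_S$ to $\{0,1\}^n$. A Hamming ball of radius $s/2$ has at most $(2en/s)^{s/2}$ points, while $m\ge(n/s)^s$. So the number of parts is at least $\frac12(n/(2es))^{s/2}$. ∎

### D.2 Proof of Theorem 3.6

Drop any zero communities, and rescale so that $\|q_k\|_1=1$ and $\sum_k|r_k|\le\Gamma E$. Put $s=48\Gamma^2$. Delete every node $v$ with $q_k(v)>1/s$ for some $k$. At most $sK\le N/8$ nodes are deleted. Let $Y$ be the set of remaining nodes. The entries of $A$ on $Y\times Y$ sum to at least $3E/4$.

Let $q$ be the restriction of some $q_k$ to $Y$. Distinct nodes of the hypercube have at most two common neighbors, so
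$$(q^\top Aq)^2\le\sum_uq_u(Aq)_u^2=\sum_{v,v'}q_vq_{v'}\sum_uq_ua_{uv}a_{uv'}\le\frac1s+\frac2s .$$
Hence the entries of $C$ on adjacent pairs in $Y$ sum to at most $\Gamma E\sqrt{3/s}=E/4$.

Consider the polynomial
$$f(\lambda)=\frac1E\sum_{u,v\in Y}(a_{uv}-c_{uv})\,\lambda^{\operatorname{dist}(u,v)} .$$
The last two bounds give $f'(0)\ge1/2$. The absolute values of its coefficients sum to at most $1+\Gamma\le2\Gamma$.

For $\lambda\in[-1,1]$, let $\sigma_1,\dots,\sigma_m$ be independent signs of mean $\lambda$, and put $\chi(u)=\prod_i\sigma_i^{u_i}$. Then $\mathbb E\,\chi(u)\chi(v)=\lambda^{\operatorname{dist}(u,v)}$. The restriction of $\chi$ to $Y$ is a difference of two indicators, so the cut error bound gives $|f(\lambda)|\le4\epsilon$.

Let $f_n$ be the truncation of $f$ to degree $n$. On $[-\frac12,\frac12]$ we have $|f_n|\le4\epsilon+\Gamma2^{-n}$. Bernstein's inequality states that $|g'(0)|\le n\max_{[-1,1]}|g|$ for every polynomial $g$ of degree at most $n$. Applying it to $g(\lambda)=f_n(\lambda/2)$ yields
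$$\frac12\le2n\big(4\epsilon+\Gamma2^{-n}\big)\le\frac14+2n\Gamma2^{-n}.$$
Therefore $\Gamma\ge2^n/(8n)$. ∎
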